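# NP-Hardness of MCSP under Quasi-Polynomial-Time Reductions from Two Worst-Case Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara (FOCS'22) proved that the Minimum Circuit Size Problem (MCSP) is NP-hard for partial functions and asked for an extension to total functions. Hirahara and Ilango (FOCS'25) gave a conditional extension. It rests on two circuit lower bounds and on a cryptographic assumption, namely subexponentially secure non-interactive witness-indistinguishable proofs.

We remove the cryptographic assumption. Suppose that $\mathsf{P^{NP}/poly}$ requires circuits of size $2^n/\mathsf{poly}(n)$ and that $\mathsf{coNP}$ requires nondeterministic circuits of size $2^{n^{\Omega(1)}}$, both on all large input lengths. We prove that MCSP is then NP-hard under deterministic quasi-polynomial-time nonadaptive reductions. This holds even for approximation within a factor of $(\log N)^{\Omega(1)}$ on truth tables of length $N$. In particular, these two worst-case lower bounds imply $\mathrm{MCSP}\notin\mathsf{coNP/poly}$.

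The main ingredient is a perfectly sound witness-indistinguishable proof system built from the first lower bound alone. Its prover is inefficient and its verifier has exponential size, but a reduction that writes down a truth table can afford both.

## 1 Introduction

This paper shows that worst-case circuit lower bounds suffice for the NP-hardness of circuit minimization under quasi-polynomial-time reductions. We first describe this result and then the proof system behind it.

### 1.1 The Minimum Circuit Size Problem

MCSP [KC00] asks, given the truth table of a Boolean function $F$ and a number $s$, whether the circuit complexity $\mathrm{CC}(F)$ is at most $s$. Its NP-hardness has been open since the 1970s.

Hardness is known for several variants. Under randomized reductions, the problem is NP-hard for multi-output functions [ILO20] and for partial functions [Hir22]. It is NP-hard relative to a random oracle [Ila23]. When $F$ is given by a circuit rather than a truth table, it is $\Sigma_2^p$-complete [Gaj27].

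For MCSP itself, the strongest result is due to Hirahara and Ilango [HI25], who followed the use of cryptography in [HIR23]. They proved NP-hardness of constant-factor approximation, under deterministic quasi-polynomial-time nonadaptive reductions, from three assumptions:

1. SAT has subexponentially secure non-interactive witness-indistinguishable proofs (NIWIs).
2. $\mathsf{coNP}$ requires nondeterministic circuits of subexponential size.
3. $\mathsf{P^{NP}/poly}$ requires circuits of size $\Omega(2^n/n)$.

Some circuit lower bound is to be expected here. A deterministic reduction must print a hard truth table when its input is unsatisfiable, and for natural reductions this implies $\mathsf{EXP}\not\subseteq\mathsf{P/poly}$ [KC00]. No comparable reason is known for the first assumption. The standard constructions of NIWIs use bilinear groups [GOS12], obfuscation [BP15], or trapdoor permutations together with derandomization [BOV07].

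We show that the first assumption is unnecessary and that the third can be weakened. We use only the following.

**Assumption A.** There are a constant $c$ and a language in $\mathsf{P^{NP}/poly}$ that, for all large $n$, has no circuit of size $2^n/n^c$ on $n$-bit inputs.

**Assumption B.** There are a constant $\epsilon_0>0$ and a language $L\in\mathsf{NP}$ such that, for all large $m$, no nondeterministic circuit of size $2^{m^{\epsilon_0}}$ accepts exactly $\{0,1\}^m\setminus L$.

**Theorem 1.1.** *Suppose that Assumptions A and B hold, and let $a\ge1$ be any constant. There is a deterministic quasi-polynomial-time algorithm that maps each sufficiently long 3-CNF formula $\varphi$ to a number $s$ and a list of total Boolean functions, with the following properties.*

**Yes:** *If $\varphi$ is satisfiable, then every $F$ in the list has $\mathrm{CC}(F)\le s$.*

**No:** *If $\varphi$ is unsatisfiable, then some $F$ in the list has $\mathrm{CC}(F)>s\cdot(\log s)^a$.*

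*The functions are given by truth tables of a common length $N$, and $\log N\le(\log s)^{O(1)}$. In particular, the gap is at least $(\log N)^\gamma$ for some constant $\gamma>0$.*

Because of the gap, the theorem holds over every finite complete basis, whether one counts gates or wires. It remains conditional, and the reduction does not run in polynomial time. Thus it does not settle the NP-completeness of MCSP. It does yield the following consequence, which previously needed all three assumptions of [HI25].

**Corollary 1.2.** *Under Assumptions A and B, $\mathrm{MCSP}\notin\mathsf{coNP/poly}$. More strongly, for every constant $a$, no family of nondeterministic circuits of quasi-polynomial size accepts all pairs $(F,s)$ with $\mathrm{CC}(F)>s(\log s)^a$ and rejects all pairs with $\mathrm{CC}(F)\le s$.*

### 1.2 Witness Indistinguishability from a Lower Bound

A proof system is *witness indistinguishable* if its proofs do not reveal which witness was used. We construct a weak but sufficient version of such a system.

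**Theorem 1.3** (informal; see Theorem 6.1)**.** *Under Assumption A, for every constant $a$, NP statements of size $n^a$ have perfectly sound non-interactive proofs of length $\mathsf{poly}(n)$. The verifier is a circuit of size $2^n/n^a$. The prover is a polynomial-size circuit with access to a random string that need not be efficiently samplable. No circuit of size $2^n$ distinguishes proofs made from two different witnesses with advantage more than $1/10$.*

The construction combines the Nisan–Wigderson generator [NW94], the hidden-bits model [FLS99], hidden-bits generators [QRW19], and the Dwork–Naor transformation [DN07]. The closest earlier result is due to Ball, Dachman-Soled, and Kulkarni [BDK20]. They use Nisan–Wigderson designs to obtain two-message witness-indistinguishable proofs with inefficient provers from one-way permutations. We assume no one-way function of any kind.

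Several ideas in the reduction are also inherited.

- The encryption scheme is the DNF case of the scheme in [Hir22].
- Attaching a proof of consistency to a ciphertext goes back to Naor and Yung [NY90].
- Replacing a simulation trapdoor by a false statement with no short refutation is due to Kuykendall and Zhandry [KZ20] and Ilango [Ila25].
- The plan of using witness indistinguishability and Assumption B to prove hardness of MCSP is due to [HI25].

Our contributions are Theorem 1.3 and a reduction that works with so weak a proof system. The reduction also tolerates polynomial slack in Assumption A and produces a polylogarithmic gap.

## 2 An Overview of Our Proofs

### 2.1 NP-Hardness of MCSP

We start from Label Cover and give each pair of a vertex and a label a long *key*. A ciphertext names an edge and contains one encryption of a bit $b$ for each pair of labels that satisfies the edge. A circuit that stores the keys of a satisfying labeling can decrypt every ciphertext. If no good labeling exists, decryption should require many more keys.

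This defines only a partial function. If the encryptions in a ciphertext disagree, different labelings decrypt it differently, and the reduction does not know which labeling to follow. We therefore attach a proof that the encryptions agree, and we set the function to $0$ when the proof is rejected. The proof system must be perfectly sound, because the truth table contains every candidate proof.

A small circuit cannot verify claims about random keys. So we cut the keys out of the truth table of the hard function $f$ from Assumption A. The values of $f$ have short certificates once the verifier stores one short *hint* for each block of inputs. The table of hints is much smaller than the circuit complexity of $f$.

There is now a difficulty in the No case. To extract keys from a circuit, we need to run it on inconsistent ciphertexts, where it simply outputs $0$. We therefore prove the weaker statement "the ciphertext is consistent or $\psi\in L$", and the reduction tries every $\psi\notin L$.

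Suppose that all the resulting functions have small circuits. A small circuit that decrypts honestly proved ciphertexts is then a candidate certificate for $\psi\notin L$. By Assumption B, some $\psi\in L$ must also have such a circuit. For this $\psi$ we can forge proofs, and witness indistinguishability prevents the circuit from noticing. A hybrid argument then extracts many keys.

This compresses only a small part of the truth table of $f$. However, the reduction tries many ways of cutting out the keys. If all of them fail, the compressed parts cover almost the whole table, which contradicts Assumption A.

### 2.2 The Proof System

In the hidden-bits model, the prover sees a trusted random string and reveals some of its bits. NP has unconditionally secure proofs in this model.

We take the hidden string to be the output of the Nisan–Wigderson generator based on $f$, with a public seed. To reveal a bit, the prover gives certificates for the values of $f$ on which it depends. The remaining bits stay pseudorandom because the usual reconstruction argument can tabulate certificates as well as values.

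The seed is much shorter than the hidden string. Hence a union bound gives fixed shifts that defeat every cheating prover.

## 3 Open Problems

**Polynomial time.** Each of our proofs contains many certificates, so our functions have $(\log s)^{O(1)}$ inputs. A polynomial-time reduction of this form would need proofs of length $O(\log s)$.

**Weaker lower bounds.** Can Assumption A be relaxed to hardness $2^{\Omega(n)}$? We use nearly maximal hardness to pay for the hints and to make the stored keys nearly incompressible.

**Many-one reductions.** Our reduction makes many queries, partly because it does not know which $\psi$ is hard to refute. Can a single query suffice?

**Organization.** Section 4 collects standard tools. Section 5 constructs the hints, Section 6 constructs the proof system, and Section 7 proves Theorem 1.1 and Corollary 1.2.

## 4 Preliminaries

Circuits have fan-in two, and size is the number of gates. We write $f^{\oplus k}(z_1,\dots,z_k)=f(z_1)\oplus\cdots\oplus f(z_k)$. All estimates are for sufficiently large $n$. Two distributions are *$\eta$-indistinguishable for size $S$* if no circuit of size $S$ distinguishes them with advantage more than $\eta$.

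A table with $T$ entries of $m$ bits can be computed by a circuit of size $O(mT)$. We also use Valiant's universal circuit [Val76]. It has size $O(S\log S)$ and, given a program of $O(S\log S)$ bits, simulates any circuit with at most $S$ gates and inputs.

### 4.1 The XOR Lemma

We need a black-box form of Yao's XOR lemma [Yao82]. We include the standard minimax proof (cf. [Imp95]). A *restriction* of $P\colon Z^k\to\{0,1\}$ is a function on $Z$ obtained by fixing all arguments but one and possibly negating the output.

**Lemma 4.1.** *Let $f\colon Z\to\{0,1\}$, let $(1-\delta)^k\le\epsilon$, and suppose that $P$ agrees with $f^{\oplus k}$ on at least a $(1/2+\epsilon)$-fraction of $Z^k$. For every odd $K\ge2k^2\epsilon^{-2}\ln(2|Z|)$, there are $K$ restrictions of $P$ whose majority agrees with $f$ on more than a $(1-\delta)$-fraction of $Z$.*

*Proof.* Regard all Boolean functions as $\pm1$-valued, so that $\mathbb E[P\cdot\prod_tf(z_t)]\ge2\epsilon$. Let $\mu\colon Z\to[0,1]$ have mean at least $\delta$. Multiply the identity

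$$1=\prod_{t}(1-\mu(z_t))+\sum_t\mu(z_t)\prod_{t'<t}(1-\mu(z_{t'}))$$

by $P\cdot\prod_tf(z_t)$ and take expectations. The first term contributes at most $(1-\delta)^k\le\epsilon$. So some summand contributes at least $\epsilon/k$. Fixing its other arguments gives a restriction $p$ with $\mathbb E[\mu fp]\ge\epsilon/k$.

By the minimax theorem, some distribution over restrictions has a mean $\bar p$ that satisfies $\mathbb E[\mu f\bar p]\ge\epsilon/k$ for all such $\mu$. The set $\{z: f(z)\bar p(z)<\epsilon/k\}$ therefore has density less than $\delta$, since otherwise its indicator would violate this bound. By Hoeffding's inequality and a union bound, the majority of $K$ samples is correct everywhere outside this set with positive probability. □

### 4.2 Label Cover

A Label Cover instance consists of a regular graph $([M],E)$, an alphabet $[R]$, and a nonempty set $P_e\subseteq[R]^2$ for each edge $e=(v,v')$. A labeling satisfies $e$ if the labels of $v$ and $v'$ form a pair in $P_e$.

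We use the following consequence of the PCP theorem and parallel repetition [ALMSS98; Raz98; Fei98]. Given $r$ and a formula $\varphi$ of length $\nu$, one can construct in time $\nu^{O(r)}$ an instance with $R\le2^{O(r)}$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-r}$-fraction of the edges. (The usual biregular graph is made regular by taking copies of the vertices on each side, which preserves the value.)

A set $B\subseteq[M]\times[R]$ is a *cover* if, for each edge $e=(v,v')$, it contains $(v,\alpha)$ and $(v',\alpha')$ for some $(\alpha,\alpha')\in P_e$.

**Lemma 4.2.** *If $\varphi$ is unsatisfiable and $2^r\ge64g^2$, then every cover has size greater than $gM$.*

*Proof.* Suppose that a cover $B$ has size at most $gM$. At most $M/4$ vertices have more than $4g$ labels in $B$. By regularity, they touch at most half of the edges. Give each vertex a random one of its labels in $B$. Every remaining edge is satisfied with probability at least $1/(16g^2)$. Thus some labeling satisfies a fraction at least $1/(32g^2)>2^{-r}$, a contradiction. □

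### 4.3 Proofs in the Hidden-Bits Model

For a circuit $\Gamma(u,w)$, call $u$ *true* if $\Gamma(u,w)=1$ for some *witness* $w$, and *false* otherwise. The following result is unconditional. Its last item is a consequence of zero knowledge.

**Lemma 4.3** ([FLS99]; see [Gol01, Section 4.10.2])**.** *Given $\Gamma$ and $t$, one can construct, in time $\mathsf{poly}(|\Gamma|,t)$, a number $m$ and two circuits. The randomized prover maps $(u,w,r)$, where $r\in\{0,1\}^m$, to a set $I\subseteq[m]$ and a message $\tau$. The verifier reads $(u,I,r_I,\tau)$. They satisfy:*

1. *If $\Gamma(u,w)=1$, then the verifier accepts the prover's output for every $r$.*
2. *If $u$ is false, then for at most a $2^{-t}$-fraction of strings $r$ does some $(I,\tau)$ make the verifier accept.*
3. *For uniform $r$ and any two witnesses for $u$, the two distributions of $(I,r_I,\tau)$ have statistical distance at most $2^{-t}$.*

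## 5 Certifying a Hard Function

For a constant $c$, let $\mathcal A_n$ be the set of circuits $A(y,w)$ of size at most $n^c$ in which $|y|=n$, $|w|=n^c$, and the output is an $n^c$-bit nonnegative integer. This set can be enumerated in time $2^{\mathsf{poly}(n)}$. Define

$$f_A(y):=\Big(\max_wA(y,w)\Big)\bmod2 .$$

**Lemma 5.1.** *Under Assumption A, there is an integer $c$ such that, for all large $n$, some $A\in\mathcal A_n$ is* hard *in the following sense: every circuit of size $2^n/n^c$ disagrees with $f_A$ on more than an $n^{-c}$-fraction of inputs.*

*Proof.* We use Krentel's normal form [Kre88]. Take a clocked machine for the language in Assumption A that makes exactly $q$ queries to SAT, and hard-wire its advice. Let $w$ consist of claimed answers $a_1,\dots,a_q$ and one assignment for each query. The circuit $A$ simulates the machine with these answers. It outputs $0$ if some answer $a_i=1$ is not backed by a satisfying assignment. Otherwise it outputs the integer with binary expansion $a_1\cdots a_qo$, where $o$ is the machine's output.

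A backed sequence of answers can first depart from the true sequence only by replacing a $1$ with a $0$. So the true answers attain the maximum, and $f_A$ is the given language on $n$ bits.

Let $c_0$ be the constant in Assumption A, and let $c\ge c_0+2$ be large enough that $A\in\mathcal A_n$. One error of a circuit can be corrected with $O(n)$ gates. If $A$ were not hard, $f_A$ would therefore have a circuit of size $O(2^n/n^{c-1})<2^n/n^{c_0}$. □

Fix this $c$ from now on. The next lemma is a census argument in the style of [Imm88; Sze88]. It applies to every $A$, whether hard or not.

**Lemma 5.2.** *Let $A\in\mathcal A_n$, and let $\ell\le2^n$ be a power of two. There are a* hint function *$H\colon\{0,1\}^n\to\{0,1\}^{2n^c}$ with a circuit of size $O(n^c2^n/\ell)$, and a circuit $\mathrm{Check}$ of size $\mathsf{poly}(n,\ell)$, such that for all $y$ and $\beta$,*

$$\beta=f_A(y)\iff\exists\kappa\ \ \mathrm{Check}(y,H(y),\beta,\kappa)=1 .$$

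*Both circuits can be constructed in time $2^{\mathsf{poly}(n,\ell)}$.*

*Proof.* Split $\{0,1\}^n$ into blocks of $\ell$ consecutive strings. Let $H(y)$ be the sum of $\max_wA(y',w)$ over all $y'$ in the block of $y$. This is a table with $2^n/\ell$ entries.

A *certificate* $\kappa$ lists a string $w_{y'}$ for each $y'$ in the block. Check verifies that $\sum_{y'}A(y',w_{y'})=H(y)$ and that $A(y,w_y)\equiv\beta\pmod 2$. The first condition holds exactly when every $w_{y'}$ is a maximizer. □

## 6 A Witness-Indistinguishable Proof System

Our algorithm does not know which $A$ is hard, so it outputs a list of verifiers. All of them are sound, and at least one has a witness-indistinguishable prover.

**Theorem 6.1.** *Suppose that Assumption A holds, and let $a$ be a constant. There is a deterministic $2^{\mathsf{poly}(n)}$-time algorithm that takes $1^n$ and a circuit $\Gamma(u,w)$ with at most $n^a$ gates and inputs. It outputs a list of circuits $V(u,\pi)$, each of size at most $2^n/n^a$, where $|\pi|$ is a fixed polynomial in $n$.*

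**Soundness:** *For every $V$ in the list, $V(u,\pi)=1$ implies that $u$ is true.*

*Moreover, for some $V$ in the list, there are a $\mathsf{poly}(n)$-size circuit $\mathrm{Prove}(u,w,\rho)$ and a distribution $\mathcal R$ over strings $\rho$ of length $\mathsf{poly}(n)$ with the following properties.*

**Completeness:** *If $\Gamma(u,w)=1$ and $\rho\in\mathrm{supp}(\mathcal R)$, then $V(u,\mathrm{Prove}(u,w,\rho))=1$.*

**Indistinguishability:** *If $\Gamma(u,w_0)=\Gamma(u,w_1)=1$ and $\rho\sim\mathcal R$, then $\mathrm{Prove}(u,w_0,\rho)$ and $\mathrm{Prove}(u,w_1,\rho)$ are $1/10$-indistinguishable for size $2^n$.*

*Proof.* We choose parameters in the following order.

1. Let $k=n^{c+1}$. Let $q$ be the least power of two with $q\ge2kn$, and let $d=q^2$.
2. Apply Lemma 4.3 with $t=d+n^a+2$. By padding, the number $m$ of hidden bits is a fixed polynomial in $n$. Let $\eta=1/(40m)$.
3. Let $K$ be the least odd integer with $K\ge4k^2(m/\eta)^2n$. Choose $n'=n+O(\log n)$ such that $2^{n'}/(n')^c\ge nK2^n$. Note that $n'\le2n$.
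4. Choose a power of two $\ell=\mathsf{poly}(n)$ such that $m^2k\,(n')^c\,2^{n'}/\ell\le2^n/n^{a+1}$.

The block length $\ell$ is chosen last, and no earlier parameter depends on it.

The list has one verifier for each $A\in\mathcal A_{n'}$. Fix $A$, and take $H$ and Check from Lemma 5.2 with block length $\ell$.

*The generator.* Identify $[d]$ with $\mathrm{GF}(q)^2$. For a large enough constant $D$, there are $m$ distinct polynomials of degree at most $D$ over $\mathrm{GF}(q)$. Let $S_i\subseteq[d]$ consist of $kn'$ points on the graph of the $i$-th polynomial. Then $|S_i\cap S_j|\le D$ for $i\ne j$. For $\sigma\in\{0,1\}^d$ and $i\in[m]$, define

$$G(\sigma)_i:=f_A^{\oplus k}(\sigma_{S_i}).$$

The *opening* $o_i(\sigma)$ consists of the $k$ values of $f_A$ in this expression and the lexicographically first certificate for each. It depends only on $\sigma_{S_i}$.

**Claim 6.2.** *Suppose that $A$ is hard. For every fixed $I\subseteq[m]$ and uniform $\sigma$, the distribution*

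$$\big(\sigma,\ (o_i(\sigma))_{i\in I},\ (G(\sigma)_i)_{i\notin I}\big)$$

*is $\eta$-indistinguishable for size $2^{n+1}$ from the distribution in which the last component is replaced with uniform bits.*

*Proof.* Otherwise, a hybrid argument and Yao's predictor give an index $i\notin I$ and a circuit that predicts $G(\sigma)_i$ with probability at least $1/2+\eta/m$. The predictor reads $\sigma$ and the bits and openings at indices other than $i$.

Fix its coins and the bits of $\sigma$ outside $S_i$ so as to preserve this probability. Every other bit or opening now depends on at most $D$ bits of $\sigma_{S_i}$, so it can be tabulated in size $\mathsf{poly}(n)$. We obtain a circuit of size $2^{n+2}$ that agrees with $f_A^{\oplus k}$ on at least a $(1/2+\eta/m)$-fraction of inputs.

Since $(1-(n')^{-c})^k\le e^{-n/2^c}\le\eta/m$, Lemma 4.1 applies. It gives a circuit of size $O(K2^n)\le2^{n'}/(n')^c$ that errs on less than an $(n')^{-c}$-fraction of inputs of $f_A$. This contradicts hardness. ◇

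*The shifts.* Call $r\in\{0,1\}^m$ *bad* if the hidden-bits verifier accepts $(u,I,r_I,\tau)$ for some false $u$ and some $(I,\tau)$. At most a fraction $2^{n^a-t}=2^{-d-2}$ of strings are bad. We claim that there are $\theta_1,\dots,\theta_m\in\{0,1\}^m$ such that

$$\forall\mu\in\{0,1\}^m\ \ \exists j\in[m]\ \ \forall\sigma\in\{0,1\}^d:\quad G(\sigma)\oplus\mu\oplus\theta_j\text{ is not bad.}\tag{1}$$

Choose the shifts at random. For fixed $\mu$ and $j$, some $\sigma$ gives a bad string with probability at most $1/4$. Hence (1) fails with probability at most $2^m4^{-m}<1$. The algorithm finds suitable shifts by exhaustive search.

*The verifier.* A proof $\pi$ consists of a mask $\mu\in\{0,1\}^m$ and $m$ rounds, in a format of fixed length. Round $j$ contains a seed $\sigma_j$, a set $I_j$, a message $\tau_j$, and a claimed opening for each $i\in I_j$. The hidden string of this round is

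$$r^j:=G(\sigma_j)\oplus\mu\oplus\theta_j .$$

The verifier checks all claimed openings using $H$ and Check. It computes $r^j_{I_j}$ from them and runs the hidden-bits verifier on $(u,I_j,r^j_{I_j},\tau_j)$. It accepts if every check in every round passes.

This takes at most $m^2k$ evaluations of $H$ and $\mathsf{poly}(n)$ other gates. By the choice of $\ell$, the size is at most $2^n/n^a$.

By Lemma 5.2, accepted openings reveal the true bits of $r^j$. If a false $u$ were accepted, every $r^j$ would be bad, contrary to (1). This proves soundness.

*The prover.* Now let $A$ be hard. A sample $\rho\sim\mathcal R$ consists of a uniform mask $\mu$, independent uniform seeds $\sigma_1,\dots,\sigma_m$ together with all their openings, and coins for the hidden-bits prover. In round $j$, Prove runs the hidden-bits prover on $(u,w,r^j)$ and includes the openings that it requests. This is a circuit of size $\mathsf{poly}(n)$, and completeness follows from Lemma 4.3.

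For indistinguishability, change the witness from $w_0$ to $w_1$ in one round at a time. Consider round $j$. Every other round is computed by a polynomial-size circuit from $\mu$ and from data independent of round $j$. We fix those data by averaging. It remains to compare, for $\beta\in\{0,1\}$, the views

$$W_\beta=\big(\mu,\sigma,I,(o_i(\sigma))_{i\in I},\tau\big)$$

of round $j$ with witness $w_\beta$.

Since $\mu$ is uniform, the hidden string $r$ is uniform and independent of $\sigma$. We may therefore sample $r$ and $(I,\tau)$ first, then sample $\sigma$, and finally set $\mu=G(\sigma)\oplus r\oplus\theta_j$. Let $W'_\beta$ be obtained by using fresh uniform bits in place of $G(\sigma)_i$, for $i\notin I$, in this last step.

Fix $(r,I,\tau)$ by averaging and apply Claim 6.2. This shows that $W_\beta$ and $W'_\beta$ are $\eta$-indistinguishable for size $2^n+\mathsf{poly}(n)$.

In $W'_\beta$, the bits of $\mu$ outside $I$ are uniform and independent of the rest of the view. Thus $W'_\beta$ is a randomized function of $(I,r_I,\tau)$, and the function does not depend on $\beta$. By Lemma 4.3, $W'_0$ and $W'_1$ have statistical distance at most $2^{-t}$.

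Summing over the rounds, the total advantage is at most $m(2\eta+2^{-t})\le1/10$. □

## 7 NP-Hardness of MCSP

Throughout this section, Assumptions A and B hold. We may take the constant $a$ of Theorem 1.1 to be an integer.

### 7.1 The Reduction

Given $\varphi$ of length $\nu$, let $n=\lceil\log\nu\rceil^2$. Choose the following parameters in order.

1. Let $\delta=1/(2n^c)$, $k=n^{2c+1}$, and $g=n^{4c+a+4}$.
2. Construct the Label Cover instance of Section 4.2 with $r=\lceil\log(64g^2)\rceil$. Then $R=\mathsf{poly}(n)$ and $M,|E|\le2^{o(n)}$.
3. Let $\Delta=R^2$ and $\epsilon=1/(4\Delta)$. Let $K$ be the least odd integer with $K\ge2k^2\epsilon^{-2}n$.
4. Let $Q=RKkn^{a+c+3}$, and let $\lambda$ be the largest power of two with $M\lambda\le2^n/Q$. Set
$$s=nkM\lambda,\qquad S=n^as .$$
5. Let $\ell$ be the least power of two with $\ell\ge2Q\Delta kn^c$.

The numbers $\Delta$, $K$, $Q$, and $\ell$ are polynomially bounded in $n$, and $\lambda=2^{n-o(n)}$. We will use

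$$\frac{2^n}{2Q}<M\lambda,\qquad \frac{k\Delta n^c2^n}{\ell}\le M\lambda,\qquad KSn\le\frac{2^n}{n^{c+1}} .\tag{2}$$

**Keys.** Fix $A\in\mathcal A_n$, write $f=f_A$, and take $H$ and Check from Lemma 5.2 with block length $\ell$.

Number the triples in $[M]\times[R]\times[\lambda]$ consecutively by $n$-bit strings, which we view as elements of $\mathrm{GF}(2^n)$. Let $h$ be an invertible affine map of this field. For $i\in[M]\times[R]$, the *key* $f_i\colon[\lambda]\to\{0,1\}$ is

$$f_i(z):=f(h(i,z)).$$

**Ciphertexts.** For an edge $e=(v,v')$, list $P_e$ as $(\alpha_1,\alpha'_1),\dots,(\alpha_\Delta,\alpha'_\Delta)$, repeating pairs if necessary. Put $i_j=(v,\alpha_j)$ and $i'_j=(v',\alpha'_j)$.

A *ciphertext* $x$ consists of an edge $e$ and $\Delta$ *slots* $(z_j,z'_j,\xi_j)\in[\lambda]^k\times[\lambda]^k\times\{0,1\}$. The *pad* of slot $j$ is

$$p_j(x):=f_{i_j}^{\oplus k}(z_j)\oplus f_{i'_j}^{\oplus k}(z'_j).$$

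We say that $x$ *encrypts* $b$ if $\xi_j=b\oplus p_j(x)$ for every $j$. A *random encryption* of $b$ on $e$ is obtained by choosing all $z_j$ and $z'_j$ uniformly and independently.

**Statements.** Let $\psi$ be a string of length $n^{\lceil2/\epsilon_0\rceil}$. The statement $u_\psi(x)$ lists:

- the $2k\Delta$ inputs $y$ of $f$ that occur in the pads of $x$, with their hints $H(y)$;
- the bits $\xi_1,\dots,\xi_\Delta$;
- the string $\psi$.

Let $\Gamma$ be a circuit that accepts witnesses of two kinds. A *trapdoor witness* is an NP witness for $\psi\in L$. A *consistency witness* gives a bit $b$ and, for each listed $y$, a value and a certificate that Check accepts with the listed hint. It must satisfy the condition that each $\xi_j$ is the XOR of $b$ and the $2k$ values in slot $j$.

By Lemma 5.2, $u_\psi(x)$ is true if and only if $\psi\in L$ or $x$ encrypts some bit. The circuit $\Gamma$ has size $\mathsf{poly}(n)$ and does not depend on $h$ or $\psi$. Apply Theorem 6.1 to $\Gamma$, with a constant so large that all verifiers have size at most $2^n/(2Q)<M\lambda$.

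**Output.** For each $A\in\mathcal A_n$, each verifier $V$ in the resulting list, each $h$, and each $\psi\notin L$, the reduction outputs the truth table of

$$F(x,\pi):=V(u_\psi(x),\pi)\wedge\big(\xi_1\oplus p_1(x)\big).$$

We set $F=0$ if $x$ is malformed. The reduction also outputs $s$.

All these functions have the same number $\mathsf{poly}(n)$ of inputs. Everything, including the test $\psi\notin L$, can be computed by exhaustive search in time $2^{\mathsf{poly}(n)}$. This is quasi-polynomial in $\nu$.

### 7.2 Completeness

**Lemma 7.1.** *If $\varphi$ is satisfiable, then every output function has $\mathrm{CC}(F)\le s$.*

*Proof.* If $V$ accepts, then $u_\psi(x)$ is true by soundness. Since $\psi\notin L$, the ciphertext $x$ encrypts some bit. Hence $\xi_j\oplus p_j(x)$ is the same for all $j$, and a circuit may decrypt any slot.

Fix a labeling $v\mapsto\alpha(v)$ that satisfies all edges. The circuit looks up the slot $j$ of $e$ that matches this labeling. It computes $p_j(x)$ with $2k$ copies of the table $(v,z)\mapsto f_{(v,\alpha(v))}(z)$. These copies have total size $O(kM\lambda)$.

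The circuit also computes $u_\psi(x)$ and runs $V$. By (2), the $2k\Delta$ evaluations of $H$ cost $O(M\lambda)$ gates, and so does $V$. The tables that describe the instance and all remaining operations cost $2^{o(n)}$. The total is $O(kM\lambda)\le s$. □

### 7.3 Soundness

Let $\varphi$ be unsatisfiable. Fix a hard $A$, and fix a verifier $V$ that has a prover $(\mathrm{Prove},\mathcal R)$ as in Theorem 6.1. Toward a contradiction, suppose that

$$\mathrm{CC}(F)\le S\quad\text{for this }A\text{ and }V\text{, for every }h\text{ and every }\psi\notin L.\tag{3}$$

We will construct a small circuit that approximates $f$. The first step is to obtain a decrypting circuit for which proofs can be forged.

**Lemma 7.2.** *For every $h$, there are a string $\psi\in L$, a trapdoor witness $\omega$ for it, a circuit $C$ of size at most $S$, and strings $\rho_e$ for $e\in E$ with the following property. For every edge $e$, the function*

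$$T_e(x):=C\big(x,\mathrm{Prove}(u_\psi(x),\omega,\rho_e)\big)$$

*outputs $b$ with probability at least $0.8$ when $b$ is uniform and $x$ is a random encryption of $b$ on $e$.*

*Proof.* A *sample* for $e$ is a tuple $(b,x,w,\rho)$. Here $b$ is uniform, $x$ is a random encryption of $b$ on $e$, $w$ is the lexicographically first consistency witness for $x$, and $\rho\sim\mathcal R$ is independent. This distribution does not depend on $\psi$. A pair $(C,\psi)$ *passes* the sample if

$$C\big(x,\mathrm{Prove}(u_\psi(x),w,\rho)\big)=b .$$

Since $S\le2^n$, there are $2^{O(n2^n)}$ pairs $(C,\psi)$ with $C$ of size at most $S$. Draw $2^{2n}$ samples for each edge. By a union bound, we can fix them so that the following holds. Any pair that passes all the fixed samples also passes a fresh sample with probability at least $0.9$, for each edge.

Consider the nondeterministic circuit that, on input $\psi$, guesses a circuit $C$ of size at most $S$ and checks that $(C,\psi)$ passes all fixed samples. The samples and their hints are hard-wired. Its size is $2^{O(n)}<2^{n^2}\le2^{|\psi|^{\epsilon_0}}$.

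This circuit accepts every $\psi\notin L$. Indeed, by completeness of Prove, the circuit for $F$ given by (3) passes every sample. By Assumption B, it must therefore accept some $\psi\in L$ as well. Fix this $\psi$, an accepted guess $C$, and a trapdoor witness $\omega$.

For each fixed encryption $x$, both $w$ and $\omega$ are witnesses for $u_\psi(x)$, and $\pi\mapsto C(x,\pi)$ has size at most $2^n$. By indistinguishability, replacing $w$ with $\omega$ lowers the success probability by at most $0.1$. Finally, fix $\rho=\rho_e$ for each edge by averaging. □

The function $T_e$ is defined on all ciphertexts with edge $e$, including those that encrypt no bit. This allows us to extract keys.

**Lemma 7.3.** *For every $h$, there are a set $B_h\subseteq[M]\times[R]$ with $|B_h|>gM$, a circuit $C_h$ of size at most $S$, and a circuit $D_h$ of size $2^{o(n)}$ with the following properties. Let $X_h=\{h(i,z):i\in B_h,\ z\in[\lambda]\}$.*

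1. *On input $(y,H(y))$, the circuit $D_h$ decides whether $y\in X_h$, and outputs strings $q_1,\dots,q_K$ and bits $a_1,\dots,a_K$.*
2. *The majority of the bits $C_h(q_t)\oplus a_t$ equals $f(y)$ for all but a $\delta^2/2$-fraction of $y\in X_h$.*

*Proof.* Take $C_h=C$ and $T_e$ from Lemma 7.2. Call $i$ *known* if $f_i^{\oplus k}$ agrees on at least a $(1/2+\epsilon)$-fraction of inputs with a function of the following form: take some $T_e$, fix the entire ciphertext except for one tuple $z_j$ or $z'_j$ associated with key $i$, and possibly negate the output. Let $B_h$ be the set of known indices.

We show that $B_h$ is a cover. Fix an edge $e$. In hybrid $j\in\{0,\dots,\Delta\}$, take a random encryption of a uniform bit $b$ and replace $\xi_1,\dots,\xi_j$ with independent uniform bits. The probability that $T_e$ outputs $b$ is at least $0.8$ in hybrid $0$ and exactly $1/2$ in hybrid $\Delta$. So for some $j$ it drops by at least $0.3/\Delta\ge\epsilon$ between hybrids $j-1$ and $j$. Fix $b$ and all slots other than $j$ so as to preserve this drop.

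Now choose $z_j$, $z'_j$, and $\xi_j$ uniformly, and guess that the pad is $T_e(x)\oplus\xi_j$. Let $\beta_1$ be the probability that $T_e(x)=b$ given $\xi_j=b\oplus p_j(x)$. Let $\beta_0$ be the same probability given $\xi_j\neq b\oplus p_j(x)$. The drop equals $(\beta_1-\beta_0)/2$, so the guess is correct with probability

$$\frac{\beta_1+(1-\beta_0)}2\ge\frac12+\epsilon .$$

Fix $\xi_j$ and $z'_j$ by averaging. Then $f_{i'_j}^{\oplus k}(z'_j)$ is a constant, so $i_j$ is known. Fixing $\xi_j$ and $z_j$ instead shows that $i'_j$ is known. Thus $B_h$ is a cover, and Lemma 4.2 gives $|B_h|>gM$.

We have $(1-\delta^2/2)^k\le e^{-n/8}\le\epsilon$. By Lemma 4.1, for each $i\in B_h$ there are $K$ restrictions whose majority agrees with $f_i$ on all but a $\delta^2/2$-fraction of $[\lambda]$.

Each restriction evaluates some $T_e$ on a ciphertext $x$ that is fixed except for a single entry $z\in[\lambda]$. The statement $u_\psi(x)$ is then fixed except for the point $y=h(i,z)$ and its hint $H(y)$. Since $z$ can be recovered from $y$, the input

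$$\big(x,\mathrm{Prove}(u_\psi(x),\omega,\rho_e)\big)$$

to $C$ can be computed from $(y,H(y))$ with $\mathsf{poly}(n)$ gates.

The circuit $D_h$ inverts $h$ and tests whether $y$ belongs to a key $i\in B_h$. If so, it outputs the $K$ inputs to $C$ and the $K$ negation bits for that key. Its size is $MRK\cdot\mathsf{poly}(n)=2^{o(n)}$. □

We have no control over which keys are known. We therefore choose each $h$ so that *every* key contains many points that have not yet been covered.

**Lemma 7.4.** *There are maps $h_1,\dots,h_J$ such that the sets $X_{h_j}$ cover all but a $\delta$-fraction of $\{0,1\}^n$, and*

$$\sum_{j=1}^J|X_{h_j}|\le\frac2\delta\,2^n,\qquad J\le\frac{2\cdot2^n}{\delta gM\lambda}.$$

*Proof.* Let $U$ be the set of points not yet covered, and suppose that its density is $p\ge\delta$. A random invertible affine map sends two distinct points to a uniform pair of distinct points. Hence, for each $i$, the number of $z$ with $h(i,z)\in U$ has mean $p\lambda$ and variance at most $p\lambda$. By Chebyshev's inequality, it is less than $\delta\lambda/2$ with probability at most $4/(\delta\lambda)$.

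Since $4MR/(\delta\lambda)<1$, some $h$ avoids this event for all $i$. For this $h$ we have $|X_h\cap U|\ge(\delta/2)|X_h|$, whatever the set $B_h$ is. Add $h$ to the sequence, and repeat until the density of $U$ is less than $\delta$.

The newly covered sets are disjoint, which gives the first bound. The second follows from $|X_h|>gM\lambda$. □

*Proof of Theorem 1.1.* Lemma 7.1 proves the Yes case. For the No case, we derive a contradiction from (3) by a form of Lupanov's local coding [Lup65]. Consider the following circuit on input $y\in\{0,1\}^n$.

1. Compute $H(y)$ and run $D_{h_1},\dots,D_{h_J}$. Select the first $j$ with $y\in X_{h_j}$, together with its strings $q_t$ and bits $a_t$. If there is no such $j$, output $0$.
2. Look up the universal-circuit program of $C_{h_j}$ in a table with $J$ entries.
3. Using $K$ copies of the universal circuit, compute the bits $C_{h_j}(q_t)\oplus a_t$ and output their majority.

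By (2) and Lemma 7.4, $J$ is polynomially bounded in $n$. Step 1 therefore costs $O(M\lambda)+2^{o(n)}=O(S)$ gates. Step 2 costs $O(JSn)$ gates, where

$$JSn\le\frac{4n^c\,2^n}{gM\lambda}\cdot n^{a+2}kM\lambda=\frac{4\cdot2^n}{n^{c+1}} .$$

Step 3 costs $O(KSn)=O(2^n/n^{c+1})$ gates by (2). The whole circuit thus has size less than $2^n/n^c$.

By Lemmas 7.3 and 7.4, it disagrees with $f$ on a fraction of inputs that is at most

$$\delta+\frac{\delta^2}2\cdot\frac2\delta=2\delta=n^{-c}.$$

This contradicts the hardness of $A$. Hence some output function has $\mathrm{CC}(F)>S=n^as$.

Finally, $2^{n/2}\le s\le2^n$ and $\log N=\mathsf{poly}(n)$. So $S\ge s(\log s)^a$ and $\log N\le(\log s)^{O(1)}$. □

*Proof of Corollary 1.2.* Suppose that such nondeterministic circuits exist, where we may assume $a\ge1$. Given a string $\psi$, reduce the question $\psi\in L$ to 3-SAT and run the algorithm of Theorem 1.1. Guess a function $F$ in the list and run the assumed circuit on $(F,s)$. This procedure has an accepting computation exactly when $\psi\notin L$. It can be implemented by nondeterministic circuits of quasi-polynomial size, contrary to Assumption B. □
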